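\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\xt}{x_{\rm true}}
\DeclareMathOperator{\tr}{tr}

\title{A limited memory method with the conjugate gradient rate for convex regularization under polynomial singular value decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

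\begin{abstract}
On ill-posed least squares problems, the conjugate gradient method stores a few vectors, and it converges faster when the singular values decay faster. For total variation and other nonquadratic regularizers its short recurrences are lost. Generalized Krylov subspace methods then either store a growing basis or discard part of it.

We show that the speed and the small storage can both be retained. Suppose that the singular values of $A\in\R^{m\times n}$ are known to satisfy $\sigma_j\le j^{-a}$ with $a>0$, that a minimizer has norm at most a known $\rho$, and that the regularizer is convex and comes with a denoiser. We give a randomized majorization-minimization method that, in exact arithmetic, reduces the objective error to $\eta\rho^2$ with $O(\eta^{-1/(2+2a)})$ denoiser calls and products with $A$ and $A^T$. Besides the denoiser's workspace, it stores a fixed number of long vectors and some projected quantities. The latter take at most $m+n$ numbers once $m+n$ exceeds a polynomial in $1/\eta$. In large dimensions, the number of products is optimal in the worst case up to a constant, even among randomized methods with unlimited memory. For arbitrary bounds on the singular values, it is optimal up to a factor $O(\log^3(1/\eta))$, and the size of the projected quantities is governed by the effective dimension.
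\end{abstract}

\section{Introduction}

We study how often the forward operator must be applied in edge-preserving reconstruction when only a few images fit in memory. The data are
\begin{equation}\label{eq:model}
d=A\xt+e,
\end{equation}
where $A\in\R^{m\times n}$ is a discretized ill-posed operator and $e$ is noise. The reconstruction minimizes
\begin{equation}\label{eq:J}
\cJ(x)=\tfrac12\|Ax-d\|^2+\cR(x)
\end{equation}
for a convex regularizer $\cR$. The main examples are $\cR(x)=\lambda\|\Psi x\|_1$, with $\Psi$ a discrete gradient, and its smoothed version $\lambda\sum_i((\Psi x)_i^2+\epsilon^2)^{1/2}$.

The majorization-minimization generalized Krylov subspace method (MM-GKS) \cite{Lanza,Huang} minimizes such functionals over a search space that gains one stored vector per iteration. The space can be restarted \cite{BR}. Pasha, de Sturler, and Kilmer \cite{PdSK} compress it instead, and they prove that their limited memory method, LM-MM-GKS, converges to the minimum of the smoothed functional for fixed $\lambda$. Their stated aim is to bound the memory without slowing convergence. Their proof compares each iteration with a steepest descent step, so it leaves open whether this aim can be met, by their method or by any other.

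The natural benchmark is the quadratic case. Suppose that $\sigma_j(A)\le j^{-a}$ and that a minimizer has norm at most $\rho$. For $\cR=0$, the conjugate gradient method on the normal equations reaches $\cJ(x)-\min\cJ\le\eta\rho^2$ in
\begin{equation}\label{eq:cg}
O\bigl(\eta^{-1/(2+2a)}\bigr)
\end{equation}
iterations; see \cite{AL} and \cite[Chapter 7]{EHN}. Roughly, it spends $j$ iterations on the $j$ largest singular values and $\sigma_{j+1}/\sqrt\eta$ iterations on the others. The two counts are added, and no basis is stored.

For nonquadratic $\cR$, the techniques we know of give either this speed or this storage.
\begin{itemize}
\item Accelerated proximal gradient methods \cite{BT} store a few vectors, but their guarantee is $O(\eta^{-1/2})$ for every $a$.
\item Low-rank preconditioning \cite{FTU}, used as the metric of a proximal method \cite{BFO}, removes the $j$ largest singular values. It stores $j$ long vectors.
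\item Cutting plane methods on a dual problem of small dimension need few primal vectors \cite{NOR,CJN}. Their iteration bound is at least that dimension, here the numerical rank $\eta^{-1/(2a)}$.
\item Nesting a cutting plane method and an accelerated method \cite{Gladin} multiplies the two counts.
\end{itemize}
With a bounded number of long vectors, these techniques thus lead to the exponent $\min\{1/2,1/(2a)\}$. For $a=1$ this is $\eta^{-1/2}$ products, against $\eta^{-1/4}$ in \eqref{eq:cg}.

Our approach is to shorten the search vectors instead of discarding them. Each one is the output of a denoiser whose input is determined by a short vector, so it can be erased and later recomputed with one product with $A^T$. The main difficulty is to choose the short vectors so that the two counts add.

We assume known bounds on the singular values and on the norm of a minimizer, and we work in exact arithmetic. The contributions are the following.
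\begin{enumerate}
\item For $\sigma_j\le j^{-a}$ and every closed convex $\cR$, a randomized method attains \eqref{eq:cg} in products and in denoiser calls. Its storage outside the denoiser is $O(m+n)$ once $m+n$ exceeds a polynomial in $1/\eta$ (Theorem~\ref{thm:main}).
\item In large dimensions, no randomized method improves this number of products by more than a constant factor in the worst case, whatever its memory. This holds already for $\cR=0$ (Theorem~\ref{thm:lower}).
\item For arbitrary bounds on the singular values, our upper and lower bounds on the number of products differ by a factor $O(\log^3(1/\eta))$.
\item If bounds on the noise and on the true image are known, the regularization parameter can be chosen by a discrepancy principle with a doubly logarithmic number of runs (Corollary~\ref{cor:dp}).
\end{enumerate}
These results concern problems in which applying $A$ is the dominant expense. We do not count the work inside the denoiser or the work on projected problems. The method is not a variant of MM-GKS, although LM-MM-GKS can serve as its denoiser in the smoothed case.

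Section~\ref{sec:background} fixes the cost model, and Section~\ref{sec:method} describes the method. Section~\ref{sec:proof} proves the upper bound and Section~\ref{sec:lower} the lower bound. Section~\ref{sec:parameter} treats the regularization parameter, and Section~\ref{sec:conclusions} concludes.

\section{Background}\label{sec:background}

Unmarked norms are Euclidean or spectral, $\log$ is the natural logarithm, and $\log_+t=\log\max\{1,t\}$. We write $C$ for absolute constants and $C_a$ for constants that depend only on $a$.

\subsection{The cost model}

After scaling \eqref{eq:J}, we may assume that $\|A\|\le1$.

\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}
\item Numbers $1=s_1\ge s_2\ge\dots\ge0$ with $\sigma_j(A)\le s_j$ are known, and $s_j=0$ for $j>\min\{m,n\}$.
\item The function $\cR:\R^n\to\R\cup\{+\infty\}$ is closed, proper, and convex. A number $\rho>0$ is known such that $\cJ$ has a minimizer $x^*$ with $\|x^*\|\le\rho$. We put $\cJ^*=\cJ(x^*)$.
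\item We can evaluate $\cR$, and we have a deterministic \emph{denoiser}. Given $z\in\R^n$, $t>0$, and $\delta>0$, it returns a point that minimizes $\cR(x)+\frac t2\|x-z\|^2$ to within $\delta$.
\end{enumerate}
\end{assumption}

We speak of \emph{polynomial decay} if $s_j=j^{-a}$ for $j\le\min\{m,n\}$, where $a>0$. A \emph{product} is the multiplication of one vector by $A$ or $A^T$.

The denoiser does not involve $A$. For $\cR=\lambda\|\Psi x\|_1$, one can use the projected gradient method on the dual problem and stop by the duality gap. For the smoothed regularizer, one can use LM-MM-GKS and stop when the squared norm of the gradient is at most $2t\delta$. Both need a fixed number of vectors in the domain and the range of $\Psi$.

\subsection{Measures of ill-posedness}

For $\nu>0$, define
\begin{align}
K(\nu)&=\min_{j\ge0}\Bigl(j+\frac{s_{j+1}}{\sqrt\nu}\Bigr),\qquad
D(\nu)=\sum_j\frac{s_j^2}{s_j^2+\nu},\label{eq:KD}\\
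N(\nu)&=\min\Bigl\{N\in\{1,2,\dots\}:\ \sum_j\log_+\frac{s_j^2}{\nu N^2}\le N\Bigr\}.\label{eq:N}
\end{align}
Here $K$ is the conjugate gradient count from the introduction, and $D$ is the effective dimension. The length of each phase of our method is proportional to $N$. All three functions are nonincreasing.

\begin{lemma}\label{lem:N}
For $0<\nu\le1/3$, we have $N(\nu)\le\lceil K(\nu)\log(1/\nu)\rceil$. Under polynomial decay, for $0<\nu\le8$,
\[
N(\nu)\le C_a\nu^{-1/(2+2a)},\qquad K(\nu)\ge\min\{m,\ n,\ \nu^{-1/(2+2a)}-1\}.
\]
\end{lemma}

\begin{proof}
Let $j$ attain the minimum in \eqref{eq:KD}, and let $N=\lceil K(\nu)\log(1/\nu)\rceil$. Then $s_{j+1}^2\le\nu N^2$. So the sum in \eqref{eq:N} has at most $j\le K(\nu)$ nonzero terms, each at most $\log(1/\nu)$.

Under polynomial decay, put $T=(\nu N^2)^{-1/(2a)}$. The sum in \eqref{eq:N} is at most $2a\int_0^T\log(T/t)\,dt=2aT$. This is at most $N$ as soon as $N\ge(2a)^{a/(1+a)}\nu^{-1/(2+2a)}$. Finally, if $j<\min\{m,n\}$ and $j+1\le\nu^{-1/(2+2a)}$, then $s_{j+1}/\sqrt\nu\ge\nu^{-1/(2+2a)}$. This gives the bound on $K$.
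\end{proof}

\subsection{Sketching the data space}

We shorten data vectors with the subsampled randomized Hadamard transform \cite{AC}. For a use of sketching within generalized Krylov methods, see \cite{PP}. The next lemma is standard, and we prove the form we need.

\begin{lemma}\label{lem:sketch}
Let $0<\eta\le1/2$ and $0<\beta<1$. There is a random matrix $S\in\R^{p\times m}$ with
\begin{equation}\label{eq:p}
p\le C\,D(\eta)\log^2\frac{m+n}{\beta},
\end{equation}
such that $S$ and $S^T$ can be applied in $O(m+p)$ storage and, with probability at least $1-\beta$, the matrix $B=SA$ satisfies
\begin{equation}\label{eq:sketch}
A^TA-\tfrac{\eta}{16}I\ \preceq\ B^TB\ \preceq\ \tfrac54A^TA+\tfrac{\eta}{16}I .
\end{equation}
\end{lemma}

\begin{proof}
Pad $A$ with zero rows until the number of rows is a power of two, $m'<2m$. Let $W$ be the orthogonal Walsh--Hadamard matrix times a diagonal matrix of independent random signs. Let $S$ consist of $p$ independent, uniformly chosen rows of $W$, multiplied by $(9m'/(8p))^{1/2}$.

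The matrix $Y=A(A^TA+\frac\eta2I)^{-1/2}$ has $\|Y\|\le1$ and $\|Y\|_F^2\le2D(\eta)$. Each row $z^T$ of $WY$ is a sum of vectors with independent signs. Hoeffding's inequality in Hilbert space \cite{Pinelis} gives $\mathbb P(m'\|z\|^2>t^2\|Y\|_F^2)\le2\exp(-t^2/2)$. So, with probability at least $1-\beta/2$, all rows satisfy
\[
m'\|z\|^2\le\Lambda:=4D(\eta)\log(4m'/\beta).
\]
Fix such a $W$. Then $\frac89Y^TS^TSY$ is an average of $p$ independent positive semidefinite matrices with norm at most $\Lambda$ and mean $Y^TY\preceq I$. The matrix Bernstein inequality \cite[Theorem 1.4]{Tropp} gives
\[
\mathbb P\bigl(\|\tfrac89Y^TS^TSY-Y^TY\|>\tfrac19\bigr)\le2n\exp\bigl(-p/(168\Lambda)\bigr),
\]
which is at most $\beta/2$ for $p=\lceil168\Lambda\log(4n/\beta)\rceil$. Outside these two events, $\frac89B^TB-A^TA$ lies between $\pm\frac19(A^TA+\frac\eta2I)$. This is \eqref{eq:sketch}.
\end{proof}

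The matrix $B$ is never formed. Applying $B$ or $B^T$ costs one product.

\section{A limited memory method with an implicit basis}\label{sec:method}

The outer iteration, Algorithm~\ref{alg:main}, minimizes a sequence of majorants. Each is minimized over the convex hull of a list of search vectors, which is built by Algorithm~\ref{alg:enlarge}.

\subsection{The majorization step}

For $\mu>0$, let $\cJ_\mu(x)=\cJ(x)+\frac\mu2\|x\|^2$. Given the current iterate $\bar x$, put
\begin{align}
\cG(x)&=\tfrac12\|A\bar x-d\|^2+(A\bar x-d)^TA(x-\bar x)+\cR(x)+\tfrac\mu2\|x\|^2+\tfrac\mu{16}\|x-\bar x\|^2,\label{eq:G}\\
\cQ(x)&=\tfrac12\|r(x)\|^2+\cG(x),\qquad r(x)=B(x-\bar x).\label{eq:Q}
\end{align}
As in the iterative Hessian sketch \cite{PW}, the gradient of the data misfit is exact and only its Hessian is sketched. The function $\cG$ is $\mu$-strongly convex. If \eqref{eq:sketch} holds and $\mu\ge\eta/2$, then
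\begin{equation}\label{eq:major}
0\le\cQ(x)-\cJ_\mu(x)\le\tfrac18(x-\bar x)^T(A^TA+\mu I)(x-\bar x).
\end{equation}
So $\cQ$ is a tangent majorant of $\cJ_\mu$ at $\bar x$. We halve $\mu$ after each outer iteration.

\subsection{The minimization step}

For $y\in\R^p$ and $x$ in the domain of $\cR$, define
\begin{equation}\label{eq:q}
q_x(y)=\tfrac12\|y\|^2-y^Tr(x)-\cG(x)=\tfrac12\|y-r(x)\|^2-\cQ(x),\qquad
\varphi(y)=\max_xq_x(y).
\end{equation}
Let $x_{\cQ}$ minimize $\cQ$, and let $y^*=r(x_{\cQ})$. The optimality condition for $x_{\cQ}$ says that it maximizes $q_x(y^*)$. Since $\varphi\ge q_{x_{\cQ}}\ge-\cQ(x_{\cQ})$, we obtain
\begin{equation}\label{eq:duality}
\min\varphi=\varphi(y^*)=-\min\cQ .
\end{equation}

Maximizing $q_x(y)$ over $x$ is a denoising problem with $t=9\mu/8$, whose input requires the single product $B^Ty$. Let $x(y,\delta)$ be the output of the denoiser with tolerance $\delta$, so that
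\begin{equation}\label{eq:oracle}
q_{x(y,\delta)}(y)\ge\varphi(y)-\delta .
\end{equation}
The search vectors are $x_0=\bar x$ and $x_i=x(y_i,\delta_i)$ for $i\ge1$. For $i\ge1$, we keep only the \emph{record} $(y_i,\delta_i,r(x_i),\cG(x_i))$, which has $2p+2$ entries.

The records define the projected problem
\begin{equation}\label{eq:projected}
\min\Bigl\{\tfrac12\Bigl\|\sum_i\alpha_ir(x_i)\Bigr\|^2+\sum_i\alpha_i\cG(x_i):\ \alpha_i\ge0,\ \sum_i\alpha_i=1\Bigr\}.
\end{equation}
By the minimax theorem, its value is $-\ell$, where
\begin{equation}\label{eq:ell}
\ell=\min_y\max_iq_{x_i}(y)\le\min\varphi .
\end{equation}
For a solution $\alpha$ of \eqref{eq:projected}, the next iterate is $x^+=\sum_i\alpha_ix_i$. We accumulate this sum by recomputing one $x_i$ at a time. Convexity of $\cG$ gives $\cQ(x^+)\le-\ell$. Hence, by \eqref{eq:duality},
\begin{equation}\label{eq:certificate}
\cQ(x^+)-\min\cQ\le u-\ell\qquad\text{for every }u\ge\min\varphi .
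\end{equation}
This is primal recovery from an accuracy certificate, in the sense of \cite{NOR,CJN}.

\subsection{Enlarging the list}

We maintain a point $\bar y$ and a number $u\ge\varphi(\bar y)$, and we choose the $y_i$ so as to reduce the gap $u-\ell$. The choice uses a center of a polyhedron. For $v\in\R^p$ and $\Sigma\succ0$, let
\[
\cE(v,\Sigma)=\{v+\Sigma^{1/2}w:\|w\|\le1\},\qquad
\Phi(v,\Sigma)=\tfrac12\bigl(\|v\|^2+\tr\Sigma-\log\det\Sigma-p\bigr)\ge0 .
\]
The ellipsoid $\cE(v,\Sigma)$ lies in the half-space $\{w:g^Tw\le b\}$ if and only if $g^Tv+(g^T\Sigma g)^{1/2}\le b$.

\begin{definition}\label{def:center}
For a polyhedron $\cC\subseteq\R^p$ with nonempty interior, let
\[
\Phi(\cC)=\inf\{\Phi(v,\Sigma):\cE(v,\Sigma)\subseteq\cC\}.
\]
A point $v$ is a \emph{center} of $\cC$ if $\cE(v,\Sigma)\subseteq\cC$ and $\Phi(v,\Sigma)\le\Phi(\cC)+\frac1{60}$ for some $\Sigma$.
\end{definition}

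With the determinant term alone, this is the center used in the method of inscribed ellipsoids \cite{TKE}. The other terms make $\Phi$ a relative entropy between Gaussian distributions, as in confidence-weighted learning \cite{CDP}. They allow us to bound the number of cuts without reference to the dimension $p$.

\begin{algorithm}[t]
\caption{\textsc{Enlarge}$(\nu)$, acting on $\bar y$, $u$, and the list of records}\label{alg:enlarge}
\begin{algorithmic}[1]
\State $N=2N(\nu)$; \ $\delta=\nu\rho^2/(8N)$; \ $\theta=3\nu N^2$; \ $\gamma=(\mu\rho^2/(10N))^{1/2}$
\State $\cC=\R^p$; \ $H=0\in\R^{p\times p}$
\For{$210N$ steps}
\State Compute a center $v$ of $\cC$, and set $y=(1-1/N)\bar y+(\gamma/N)v$
\State $x=x(y,\delta)$; add its record to the list
\State $g=y-r(x)$; \ $M=I+\frac2\mu(H+\theta I)$; \ $u^+=q_x(y)+2\delta-\frac12g^TM^{-1}g$
\If{$u^+>u-2\delta$}
\State $\cC\gets\cC\cap\{w:g^T(w-v)\le0\}$ \Comment{cutting step}
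\Else
\State $h=-M^{-1}g$; \ $z=BB^Th-Hh$
\If{$h^Tz>\theta\|h\|^2$}
\State $H\gets H+zz^T/(h^Tz)$ \Comment{curvature step}
\Else
\State $\bar y\gets y+h$; \ $u\gets u^+$ \Comment{descent step}
\EndIf
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Each step of Algorithm~\ref{alg:enlarge} predicts the value $u^+$ that a preconditioned gradient step would reach. If the predicted decrease is small, the gradient is used to cut $\cC$. Otherwise, the prediction is checked, and we either take the step or improve the low-rank approximation $H$ of $BB^T$.

Line 4 is the convex combination of Nesterov's accelerated method \cite{Nesterov}, with a center in place of his auxiliary sequence. Centers were combined with acceleration in \cite{BL}. Correcting a low-rank model only when a step reveals large curvature is in the spirit of \cite{KOS}.

\begin{algorithm}[t]
\caption{Majorization-minimization with an implicit basis}\label{alg:main}
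\begin{algorithmic}[1]
\State Draw $S$ as in Lemma~\ref{lem:sketch}, and set $L=\lceil\log_2(2/\eta)\rceil$
\State Let $x^{(0)}$ minimize $\cR(x)-d^TAx+\|x\|^2$ to within $\rho^2$ \Comment{one denoiser call}
\For{$l=0,1,\dots,L-1$}
\State $\mu=2^{-l}$; \ $\bar x=x^{(l)}$; \ compute $A^T(A\bar x-d)$
\State Start a new list with $x_0=\bar x$; \ $\bar y=0$; \ $u=16\rho^2-\cQ(\bar x)$
\For{$\nu=8,4,2,\dots,\mu/8$}
\State \textsc{Enlarge}$(\nu)$
\EndFor
\State Solve \eqref{eq:projected}, and accumulate $x^{(l+1)}=\sum_i\alpha_ix_i$ from the records
\EndFor
\State \Return $x^{(L)}$
\end{algorithmic}
\end{algorithm}

\subsection{Computational and storage costs}\label{sec:costs}

The total number of steps in all calls of Algorithm~\ref{alg:enlarge} is
\begin{equation}\label{eq:k}
k=420\sum_{l=0}^{L-1}\sum_{i=-3}^{l+3}N(2^{-i})\le420\sum_{i=-3}^{L+2}(L+3-i)\,N(2^{-i}).
\end{equation}
Including the later recomputation of its search vector, a step takes at most five products and two denoiser calls. The rest of Algorithm~\ref{alg:main} takes $2L+1$ products and one call. So there are at most $6k$ products and $3k$ calls in total.

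The vectors of length $n$ that we store are $\bar x$, $A^T(A\bar x-d)$, the input and output of the denoiser, and the partial sum for $x^{(l+1)}$. The data and the sketch take $O(m+p)$ numbers. The records, the cuts, and $H$, which is kept in factored form, take $O(kp)$ numbers.

It remains to compute centers. Let $\cC=\{w:g_i^Tw\le b_i\text{ for all }i\}$. In the variables $v$ and $X=\Sigma^{1/2}\succ0$, Definition~\ref{def:center} asks us to solve the strongly convex program
\[
\min\ \tfrac12\|v\|^2+\tfrac12\|X\|_F^2-\log\det X\qquad\text{subject to}\qquad g_i^Tv+\|Xg_i\|\le b_i
\]
to within $1/60$. The program is invariant under reflection in the span of the $g_i$. Hence the optimal $v$ lies in that span, and the optimal $X$ is the identity on its complement. This leaves $O(k^2)$ unknowns, and a gradient method on a logarithmic barrier needs $O(k^2)$ storage. The same storage suffices for \eqref{eq:projected} and for applying $M^{-1}$.

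\section{Convergence proof}\label{sec:proof}

We first show that every cut through a center increases $\Phi(\cC)$ by a constant. The argument adapts the volume estimate for inscribed ellipsoids \cite{TKE} to $\Phi$.

\begin{lemma}\label{lem:cut}
Let $v$ be a center of $\cC$, let $g\ne0$, and let $\cC'=\cC\cap\{w:g^T(w-v)\le0\}$. Then $\cC'$ has nonempty interior, and $\Phi(\cC')\ge\Phi(\cC)+\frac1{10}$.
\end{lemma}

\begin{proof}
The first claim holds because $v$ is an interior point of $\cC$. Let $\Sigma$ be as in Definition~\ref{def:center}, and let $\cE(v',\Sigma')$ be any ellipsoid in $\cC'$. Write $\Sigma=XX^T$ and $\Sigma'=XT^2X^T$, with $X$ invertible and $T=\operatorname{diag}(t_1,\dots,t_p)\succ0$. Put
\[
\bar v=\frac{v+v'}2,\qquad h=\frac{v-v'}2,\qquad t=\frac{\|TX^Tg\|}{\|X^Tg\|},\qquad
\bar\Phi=\frac{\Phi(v,\Sigma)+\Phi(v',\Sigma')}2 .
\]
We use the identity $\|\bar v\|^2+\|h\|^2=\frac12(\|v\|^2+\|v'\|^2)$ and the inequalities $T\preceq\frac14(I+T)^2\preceq\frac12(I+T^2)$. We claim that
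\begin{equation}\label{eq:gain}
\Phi(\cC)\le\bar\Phi-\tfrac12\log\tfrac98 .
\end{equation}

Suppose first that $t\le1/2$, so that some $t_i\le1/2$. Let $\Sigma_1=\frac14X(I+T)^2X^T$. The ellipsoid $\cE(\bar v,\Sigma_1)$ consists of the midpoints of $v+Xw$ and $v'+XTw$ with $\|w\|\le1$, so it lies in $\cC$. Moreover,
\[
\Phi(\bar v,\Sigma_1)\le\bar\Phi-\frac12\sum_i\log\frac{(1+t_i)^2}{4t_i}.
\]
All terms of the sum are nonnegative, and one is at least $\log\frac98$. This gives \eqref{eq:gain}.

Now suppose that $t>1/2$, and let $\Sigma_2=XTX^T+hh^T$. For any inequality $c^Tw\le b$ defining $\cC$, we have $b-c^Tv\ge\|X^Tc\|$ and $b-c^Tv'\ge\|TX^Tc\|$. Multiplying them gives
\[
(b-c^T\bar v)^2-(c^Th)^2\ge\|X^Tc\|\,\|TX^Tc\|\ge c^TXTX^Tc .
\]
Since $b\ge c^T\bar v$, it follows that $\cE(\bar v,\Sigma_2)\subseteq\cC$. The determinant formula for a rank-one update gives
\[
\Phi(\bar v,\Sigma_2)\le\bar\Phi-\tfrac12\log\bigl(1+h^T(XTX^T)^{-1}h\bigr).
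\]
Because $\cE(v',\Sigma')$ satisfies the new cut, $2g^Th\ge\|TX^Tg\|$. By the Cauchy--Schwarz inequality,
\[
h^T(XTX^T)^{-1}h\ge\frac{(g^Th)^2}{g^TXTX^Tg}\ge\frac{\|TX^Tg\|^2}{4\|X^Tg\|\,\|TX^Tg\|}=\frac t4>\frac18 .
\]
So \eqref{eq:gain} holds in this case too.

From \eqref{eq:gain} and $\Phi(v,\Sigma)\le\Phi(\cC)+\frac1{60}$, we get
\[
\Phi(v',\Sigma')\ge\Phi(\cC)+\log\tfrac98-\tfrac1{60}>\Phi(\cC)+\tfrac1{10}.\qedhere
\]
\end{proof}

The next lemma accounts for the tolerance of the denoiser. It is an inexact oracle estimate of the kind studied in \cite{DGN}.

\begin{lemma}\label{lem:upper}
Suppose that $q_x(y)\ge\varphi(y)-\delta$ with $\delta\ge0$, and let $g=y-r(x)$. Then, for every $h\in\R^p$,
\[
\varphi(y+h)\le q_x(y)+2\delta+g^Th+\tfrac12\|h\|^2+\tfrac1\mu\|B^Th\|^2 .
\]
\end{lemma}

\begin{proof}
The function $\psi=\cG+y^Tr$ is $\mu$-strongly convex, and $x$ minimizes it to within $\delta$. For any $x'$,
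\[
\psi(x)-\delta\le\psi\bigl(\tfrac{x+x'}2\bigr)\le\tfrac12\psi(x)+\tfrac12\psi(x')-\tfrac\mu8\|x'-x\|^2 .
\]
Hence $\psi(x')\ge\psi(x)-2\delta+\frac\mu4\|x'-x\|^2$, and
\begin{align*}
q_{x'}(y+h)&=\tfrac12\|y+h\|^2-\psi(x')-h^Tr(x')\\
&\le q_x(y)+2\delta+g^Th+\tfrac12\|h\|^2-h^TB(x'-x)-\tfrac\mu4\|x'-x\|^2 .
\end{align*}
The last two terms add up to at most $\|B^Th\|^2/\mu$. Now maximize over $x'$.
\end{proof}

We come to the main step. We bound the numbers of descent, curvature, and cutting steps separately, which is why their costs add.

\begin{lemma}\label{lem:halve}
Assume \eqref{eq:sketch}, $\mu\ge\eta/2$, $\nu\ge\mu/8$, and
\begin{equation}\label{eq:start}
\cQ(\bar x)-\min\cQ\le2\mu\rho^2 .
\end{equation}
Suppose that Algorithm~\ref{alg:enlarge} starts with a list containing $\bar x$, with $\varphi(\bar y)\le u$, and with $u-\ell\le2\nu\rho^2$. Then it ends with $\varphi(\bar y)\le u$ and $u-\ell\le\nu\rho^2$.
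\end{lemma}

\begin{proof}
In a descent step, $\|B^Th\|^2\le h^THh+\theta\|h\|^2$. So \eqref{eq:oracle} and Lemma~\ref{lem:upper} give
\[
\varphi(y+h)\le q_x(y)+2\delta+g^Th+\tfrac12h^TMh=u^+ .
\]
Thus $\varphi(\bar y)\le u$ holds throughout. The number $u$ never increases, and $\ell$ never decreases.

From now on, $\ell$ denotes the final value of \eqref{eq:ell}, and $y^\circ$ is the point at which that value is attained. Suppose that the final gap exceeds $\nu\rho^2$. Then, at every step,
\begin{equation}\label{eq:contra}
\nu\rho^2<u-\ell\le2\nu\rho^2 .
\end{equation}
We show that this allows fewer than $210N$ steps.

Let $\sigma_j(B)^2$, $j=1,\dots,p$, be the eigenvalues of $BB^T$, and put $\kappa_j=\max\{1,\sigma_j(B)^2/(\nu N^2)\}$. Since $\eta/16\le\nu$, \eqref{eq:sketch} gives $\sigma_j(B)^2\le\frac54s_j^2+\nu$. As $N=2N(\nu)$, it follows that $\kappa_j\le\max\{1,s_j^2/(\nu N(\nu)^2)\}$. By \eqref{eq:N},
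\begin{equation}\label{eq:kappa}
\sum_j\log\kappa_j\le N/2 .
\end{equation}

\emph{Descent steps.} Each one lowers $u$ by at least $2\delta=\nu\rho^2/(4N)$. By \eqref{eq:contra}, there are fewer than $4N$ of them.

\emph{Curvature steps.} Each one replaces $Z=BB^T-H$ by $Z-Zhh^TZ/(h^TZh)$. This is a step of symmetric Gaussian elimination, so $0\preceq H\preceq BB^T$ throughout. Suppose that there are $c\ge1$ curvature steps, with vectors $Y=[h_1,\dots,h_c]$. The corresponding numbers $h^TZh$ are the pivots of $Y^TBB^TY$, and each exceeds $\theta\|h\|^2$. Therefore
\[
\theta^c\prod_{i=1}^c\|h_i\|^2<\det(Y^TBB^TY)\le\det(Y^TY)\prod_{j=1}^c\sigma_j(B)^2\le\prod_{i=1}^c\|h_i\|^2\prod_{j=1}^c\sigma_j(B)^2 ,
\]
where the last step is Hadamard's inequality. Since $\theta=3\nu N^2$, \eqref{eq:kappa} gives $c\log3<N/2$. So $c<N$.

\emph{Cutting steps.} We exhibit one ellipsoid that satisfies all cuts. In a cutting step, $q_x$ is convex with gradient $g$ at $y$, and $q_x(\bar y)\le u$ and $q_x(y^\circ)\le\ell$. Evaluate $q_x$ at
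\[
(1-1/N)\bar y+y^\circ/N=y+(y^\circ-\gamma v)/N .
\]
With \eqref{eq:contra}, this gives
\[
q_x(y)+\tfrac1Ng^T(y^\circ-\gamma v)\le u-\tfrac1N(u-\ell)<u-8\delta .
\]
The test for a cutting step says that $q_x(y)>u-4\delta+\frac12g^TM^{-1}g$. Combining the two inequalities, we obtain
\begin{equation}\label{eq:margin}
g^T(\gamma v-y^\circ)>N\bigl(4\delta+\tfrac12g^TM^{-1}g\bigr)\ge\bigl(N\nu\rho^2\,g^TM^{-1}g\bigr)^{1/2}.
\end{equation}
In particular, $g\ne0$.

Let $\Sigma$ have the eigenvectors of $BB^T$ and the eigenvalues $1/\kappa_j$. Since $\nu\ge\mu/8$ and $N\ge2$, we have $1\le2\nu N^2/\mu$. So, at every step,
\[
M\preceq I+\frac2\mu(BB^T+\theta I)\preceq\frac{10\nu N^2}{\mu}\,\Sigma^{-1}=\frac{N\nu\rho^2}{\gamma^2}\,\Sigma^{-1}.
\]
Hence \eqref{eq:margin} implies $g^T(v-y^\circ/\gamma)\ge(g^T\Sigma g)^{1/2}$. This means that $\cE(y^\circ/\gamma,\Sigma)$ lies in the final polyhedron $\cC$.

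To bound $\|y^\circ\|$, note that
\[
\tfrac12\|y^\circ\|^2-\cQ(\bar x)=q_{\bar x}(y^\circ)\le\ell\le-\min\cQ .
\]
By \eqref{eq:start}, $\frac12\|y^\circ\|^2\le2\mu\rho^2$. Using $\tr\Sigma\le p$ and \eqref{eq:kappa}, we conclude that
\[
\Phi(\cC)\le\frac{\|y^\circ\|^2}{2\gamma^2}+\frac12\sum_j\log\kappa_j\le20N+\frac N4 .
\]
Initially $\Phi(\R^p)=0$. By Lemma~\ref{lem:cut}, there are fewer than $203N$ cutting steps.

Altogether there are fewer than $208N$ steps, which is a contradiction.
\end{proof}

\begin{lemma}\label{lem:outer}
If \eqref{eq:sketch} holds, then the iterates of Algorithm~\ref{alg:main} satisfy
\[
\cJ_{2^{-l}}(x^{(l)})\le\cJ^*+2^{1-l}\rho^2,\qquad l=0,\dots,L.
\]
\end{lemma}

\begin{proof}
The function $\frac12\|d\|^2-d^TAx+\|x\|^2+\cR(x)$ majorizes $\cJ_1$, and its value at $x^*$ is at most $\cJ^*+\rho^2$. This proves the claim for $l=0$.

Assume the claim for some $l<L$. Let $\mu=2^{-l}$ and $\bar x=x^{(l)}$, and note that $\eta/2<\mu\le1$. By \eqref{eq:major}, $\cQ(\bar x)=\cJ_\mu(\bar x)$ and $\min\cQ\ge\cJ^*$. So \eqref{eq:start} holds.

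We check that the initial value of $u$ is valid. From $q_{\bar x}(y^*)\le\varphi(y^*)$, \eqref{eq:duality}, and \eqref{eq:start}, we get $\|y^*\|^2\le4\mu\rho^2$. Apply Lemma~\ref{lem:upper} with $x=x_{\cQ}$, $y=y^*$, $\delta=0$, and $h=-y^*$. Since $g=0$ and $\|B\|^2\le2$,
\[
\varphi(0)\le-\min\cQ+2\mu\rho^2+8\rho^2\le12\rho^2-\cQ(\bar x)\le u .
\]
Initially $\ell=-\cQ(\bar x)$, so the gap is $16\rho^2$. Lemma~\ref{lem:halve} now applies in turn to $\nu=8,4,\dots,\mu/8$, and the final gap is at most $\mu\rho^2/8$. By \eqref{eq:certificate},
\[
\cQ(x^{(l+1)})\le\min\cQ+\mu\rho^2/8 .
\]

Let $x_\mu$ minimize $\cJ_\mu$. Then $\cJ_\mu(x_\mu)\le\cJ^*+\mu\rho^2/2$, and strong convexity gives
\[
\tfrac12(x_\mu-\bar x)^T(A^TA+\mu I)(x_\mu-\bar x)\le\cJ_\mu(\bar x)-\cJ_\mu(x_\mu).
\]
Using both sides of \eqref{eq:major}, we find
\begin{align*}
\cJ_{\mu/2}(x^{(l+1)})\le\cQ(x^{(l+1)})
&\le\tfrac34\cJ_\mu(x_\mu)+\tfrac14\cJ_\mu(\bar x)+\tfrac18\mu\rho^2\\
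&\le\cJ^*+\bigl(\tfrac38+\tfrac12+\tfrac18\bigr)\mu\rho^2=\cJ^*+\mu\rho^2 .\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $0<\eta\le1/2$ and $0<\beta<1$. In exact arithmetic, Algorithm~\ref{alg:main} returns, with probability at least $1-\beta$, a vector $x$ with
\[
\cJ(x)-\cJ^*\le\eta\rho^2 .
\]
It uses at most $6k$ products and $3k$ denoiser calls. Outside the denoiser, it stores $O(m+n)$ numbers for a fixed number of vectors, and $O(kp+k^2)$ further numbers, with $p$ as in \eqref{eq:p}. Moreover:
\begin{enumerate}
\item For arbitrary bounds $s_j$, we have $k\le C\,K(\eta)\log^3(1/\eta)$.
\item Under polynomial decay, we have $k\le C_a\,\eta^{-1/(2+2a)}$. There are then at most $m+n$ further numbers, provided that $m+n\ge C_{a,\beta}\,\eta^{-c}$, where $c$ depends only on $a$.
\end{enumerate}
\end{theorem}

\begin{proof}
The error bound follows from Lemmas~\ref{lem:sketch} and \ref{lem:outer}, because $2^{1-L}\le\eta$. The costs were counted in Section~\ref{sec:costs}, so it remains to estimate \eqref{eq:k}.

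Every argument $2^{-i}$ in \eqref{eq:k} exceeds $\eta/16$. We have $K(\eta)\ge1$ and $K(\eta/16)\le4K(\eta)$. By Lemma~\ref{lem:N},
\[
k\le CL^2N(\eta/16)\le C\,K(\eta)\log^3(1/\eta).
\]
Under polynomial decay, Lemma~\ref{lem:N} and the substitution $j=L+2-i$ give
\[
k\le C_a\,\eta^{-1/(2+2a)}\sum_{j\ge0}(j+1)\,2^{-j/(2+2a)}\le C_a\,\eta^{-1/(2+2a)} .
\]
Let $b=\min\{a,1/4\}$. Then $D(\eta)\le\eta^{-1}\sum_{j\le n}j^{-2b}\le2\eta^{-1}n^{1-2b}$. Since $k\le C_a\eta^{-1/2}$, \eqref{eq:p} gives
\[
kp+k^2\le C_{a,\beta}\,\eta^{-3/2}(m+n)^{1-b}.
\]
So we can take $c=3/(2b)$.
\end{proof}

For $a>1/2$, we have $D(\eta)\le C_a\eta^{-1/(2a)}$. The bound on the further storage then depends on the discretization only through the logarithm in \eqref{eq:p}.

\section{A lower bound for unlimited memory}\label{sec:lower}

Lower bounds on the number of products are classical for deterministic methods \cite{Nemirovski}. For randomized methods, bounds in terms of condition numbers are proved in \cite{BHSW,DEM}. We need a bound under prescribed singular value decay. As in those papers, we use the fact that a few products leave most of a random matrix unexplored.

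\begin{lemma}\label{lem:null}
Let $G\in\R^{j\times(j+1)}$ and $G'\in\R^{j\times j}$ have independent standard normal entries. Suppose that an algorithm makes at most $q\le j/250$ adaptive multiplications by $G$ or $G^T$, the last of which is $Gz$ for a unit vector $z$. Then, for every $t>0$,
\[
\mathbb P(\|Gz\|<t)\le\mathbb P(\sigma_{\min}(G')<t)+\tfrac1{20}.
\]
\end{lemma}

\begin{proof}
Fix the random choices of the algorithm. Call the vectors multiplied by $G$ right queries, and those multiplied by $G^T$ left queries. By linearity, we may assume that each family is orthonormal and that $z$ lies in the span of the right queries. Let $V$ and $U$ be the spans of the right and left queries made so far. Given the past, $G$ is known on $V$, $G^T$ is known on $U$, and the block of $G$ from $V^\perp$ to $U^\perp$ is standard Gaussian. This follows by induction from orthogonal invariance.

We simulate the answers with $G'$. Let $\cV\subset\R^{j+1}$ be the span of the right queries and of the answers to the left queries so far. The simulator maintains a linear isometry $\iota:\cV\to\R^j$.
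\begin{itemize}
\item For a right query $v$, it extends $\iota$ isometrically to $\cV+\operatorname{span}\{v\}$ and answers $G'\iota(v)$.
\item For a left query $w$, it writes $G'^Tw=\iota(f)+f'$ with $f\in\cV$ and $f'\perp\iota(\cV)$. It draws a uniform unit vector $\xi\perp\cV$, answers $f+\|f'\|\xi$, and sets $\iota(\xi)=f'/\|f'\|$.
\end{itemize}
Thus $\iota$ maps the answer to each left query $w$ to $G'^Tw$.

Compare the true and the simulated answer, given the same past. For a right query, the component in $U$ is the same function of the earlier answers, and the component in $U^\perp$ is standard Gaussian in both cases. For a left query, the component in $V$ is the same function of the earlier answers, and the component in $\cV\cap V^\perp$ is standard Gaussian in both cases. The component in $\cV^\perp$ is independent of these and has a uniform direction. Its length has the law $\chi_{i+1}$ in the true experiment and $\chi_i$ in the simulation, where $i=j-\dim\cV\ge j-q$.

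The density of $\chi_{i+1}$ with respect to $\chi_i$ is $s\mapsto s/\mathbb E\chi_i$. By Jensen's inequality and $\operatorname{Var}\chi_i\le1$, their relative entropy is at most
\[
\log\frac{\mathbb E\chi_i^2}{(\mathbb E\chi_i)^2}\le\log\frac i{i-1}\le\frac1{j-q-1}.
\]
By the chain rule and Pinsker's inequality, the two sequences of answers have total variation distance at most $(q/(2(j-q-1)))^{1/2}<1/20$. The product with $z$ is determined by the answers. In the simulation it equals $G'\iota(z)$, whose norm is at least $\sigma_{\min}(G')$.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Fix $m$, $n$, $(s_j)$, $\rho$, and $\eta>0$, and let $\cR=0$. Consider a randomized algorithm with unlimited memory that is given $d$ and accesses $A$ through at most $k$ products. Suppose that, for every $(A,d)$ satisfying Assumption~\ref{ass}, it returns with probability at least $2/3$ a vector $x$ with $\cJ(x)-\cJ^*\le\eta\rho^2$. Then
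\[
k\ge cK(\eta)-1 .
\]
\end{theorem}

\begin{proof}
Let $j=\max\{j_0,250(k+2)\}$, where $j_0$ is an absolute constant chosen below. If $j>\min\{m,n\}$, then $K(\eta)\le j$ and we are done. Otherwise, let $G$ and $G'$ be as in Lemma~\ref{lem:null}. Write $G=[\hat A,\,-b]$, and let $w$ be a unit left singular vector of $\hat A$ for its smallest singular value.

There are absolute constants $c_1,C_1>0$ and $j_0$ such that each of the following events has probability at least $0.99$:
\[
\sigma_{\min}(G')\ge\frac{c_1}{\sqrt j},\quad
\sigma_{\min}(\hat A)\le\frac{C_1}{\sqrt j},\quad
\|\hat A\|\le3\sqrt j,\quad
|w^Tb|\ge c_1,\quad
\|\hat A^{-1}b\|\le C_1\sqrt j .
\]
Indeed, for square Gaussian matrices, $\sqrt j\,\sigma_{\min}$ converges in law to a distribution on $(0,\infty)$, and $\sigma_{\max}/\sqrt j\to2$ in probability \cite{Edelman}. The variable $w^Tb$ is standard normal. Finally, $(\hat A^{-1}b,1)$ spans the null space of $G$, which is a uniformly distributed line.

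Run the algorithm on
\[
A=\frac{s_j}{3\sqrt j}\,\hat A,\qquad d=\frac{s_j\rho}{3C_1j}\,b,
\]
both padded with zeros. On the third and fifth events, Assumption~\ref{ass} holds and $\cJ^*=0$. Let $\hat x$ consist of the first $j$ entries of the output $x$, multiplied by $C_1\sqrt j/\rho$. Then
\[
\|Ax-d\|=\frac{s_j\rho}{3C_1j}\,\|\hat A\hat x-b\| .
\]
Obtaining $b$, running the algorithm, and multiplying by $z=(\hat x,1)/\|(\hat x,1)\|$ take at most $k+2$ multiplications by $G$ or $G^T$. So Lemma~\ref{lem:null} applies. With probability at least $0.9$, the last four events hold and $\|Gz\|\ge c_1/\sqrt j$. In that case,
\[
\|\hat A\hat x-b\|\ge\max\Bigl\{\frac{c_1\|\hat x\|}{\sqrt j},\ c_1-\frac{C_1\|\hat x\|}{\sqrt j}\Bigr\}\ge\frac{c_1^2}{c_1+C_1},
\]
where the second entry of the maximum comes from the inner product with $w$. Thus $\cJ(x)-\cJ^*\ge c_2s_j^2\rho^2/j^2$ with probability at least $0.9$, for an absolute constant $c_2>0$.

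The algorithm succeeds with probability at least $\frac23\cdot0.98>0.1$. Hence $c_2s_j^2/j^2\le\eta$, and
\[
K(\eta)\le j-1+s_j/\sqrt\eta\le(1+c_2^{-1/2})\,j\le C(k+1).\qedhere
\]
\end{proof}

Under polynomial decay and for $\min\{m,n\}\ge\eta^{-1/(2+2a)}$, Lemma~\ref{lem:N} shows that this lower bound has the order \eqref{eq:cg} as $\eta\to0$. It therefore matches Theorem~\ref{thm:main}. This is a worst-case statement, and particular regularizers may admit faster methods.

\section{Choice of the regularization parameter}\label{sec:parameter}

The usual error estimates for convex regularization \cite{BO} apply to any vector whose residual is of the order of the noise and whose penalty does not exceed that of $\xt$. The next result produces such a vector, up to a tolerance in the penalty, when $\lambda$ is not given.

\begin{corollary}\label{cor:dp}
Assume polynomial decay, and let $\cR_0:\R^n\to[0,\infty)$ be convex. Suppose that positive bounds $\|e\|\le\tau$, $\|\xt\|\le\rho$, and $\cR_0(\xt)\le\bar R$ are known in \eqref{eq:model}, with $\tau\le\rho$. Suppose also that a denoiser is available for $\lambda\cR_0$ restricted to the ball $\|x\|\le\rho$. Let $0<\zeta\le1/2$.

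Then $O(1+\log\log_2(1/\zeta))$ runs of Algorithm~\ref{alg:main}, each with at most $C_a(\rho/\tau)^{1/(1+a)}$ products, give with probability at least $1-\beta$ a vector $x$ with
\[
\|Ax-d\|\le4\tau,\qquad\cR_0(x)\le\cR_0(\xt)+\zeta\bar R .
\]
The storage exceeds that of one run by two vectors.
\end{corollary}

\begin{proof}
Use $\eta=\tau^2/(2\rho^2)$ and the same sketch in all runs, and assume \eqref{eq:sketch}. Let $x_\lambda$ be the output for $\lambda\cR_0$ restricted to the ball. Put $r_\lambda=\|Ax_\lambda-d\|$ and $R^\dagger=\cR_0(\xt)$. Comparison with $\xt$ gives
\begin{equation}\label{eq:dp}
r_\lambda^2+2\lambda\cR_0(x_\lambda)\le2\tau^2+2\lambda R^\dagger .
\end{equation}
Consider the grid $\lambda=2^i\tau^2/\bar R$, $i=0,\dots,\lceil\log_2(1/\zeta)\rceil$. At the first point, \eqref{eq:dp} gives $r_\lambda\le2\tau$. If $r_\lambda\le2\tau$ also at the last point, then that $x_\lambda$ has the required properties, by \eqref{eq:dp}.

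Otherwise, bisection on $i$ finds $\lambda$ with $r_\lambda\le2\tau<r_{2\lambda}$. By \eqref{eq:dp},
\[
\cR_0(x_\lambda)\le R^\dagger+\frac{\tau^2}\lambda,\qquad
\cR_0(x_{2\lambda})\le R^\dagger-\frac{r_{2\lambda}^2}{8\lambda}.
\]
Let $t=8\tau^2/(8\tau^2+r_{2\lambda}^2)$ and $x=(1-t)x_\lambda+tx_{2\lambda}$. Convexity gives $\cR_0(x)\le R^\dagger$ and $\|Ax-d\|\le2\tau+tr_{2\lambda}\le(2+\sqrt2)\tau$.
\end{proof}

\section{Conclusions and future work}\label{sec:conclusions}

For polynomially decaying singular values and sufficiently fine discretizations, a fixed number of long vectors suffices to minimize any convexly regularized least squares functional at the conjugate gradient rate, measured in products with the forward operator. Unlimited memory improves the worst case by at most a constant factor. In this cost model, the aim set in \cite{PdSK} can therefore be met.

The result is a complexity bound. Its constants are large, every step solves a denoising problem and a small convex program, and we report no numerical experiments. A practical implementation would need a cheaper center and an analysis of rounding errors.

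Two questions remain open. The first is whether the logarithmic loss for general spectra, in particular for exponential decay, is a true cost of limited memory. The second is whether some compression rule allows LM-MM-GKS itself to attain \eqref{eq:cg}.

\end{document}
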